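\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathsf{F}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Unbounded Competitive Ratios in Multiple Cache Paging:
A Correction, and a Short Proof for Greedy Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content delivery network must decide both where to send each request
and what to keep on each server. The Multiple Cache Paging (MCP) problem
of Vaze and Moharir models this with $m$ caches of size $k$, which are
matched one-to-one with $m$ new requests in every time-slot. Their main
theorem states that for $m>1$ no online algorithm has a bounded
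competitive ratio.

That statement is false: we give a deterministic online policy with
ratio at most $mk^{m+1}$. The original argument treats $m=2$, $k=4$, and
only algorithms that obey two rules: match greedily, so as to minimize
the faults in the current slot, and eject the oldest content. We prove
in a few lines that the first rule alone forces an infinite ratio, even
with randomization. The proof covers all $m,k\ge2$ except $m=k=2$, where
the conclusion fails, and needs $k+2$ contents that are initially
uncached. Finally, for $k\ge3$ and a catalog of at least $m+k$ contents,
we show that the ratio of every deterministic online algorithm is at
least exponential in $m$.
\end{abstract}

\section{Introduction}

Video services place small servers close to their users and keep the
full catalog at a distant one. When several nearby servers could take a
request, the choice among them also determines where a missing content
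gets stored. Vaze and Moharir \cite{VM} introduced the Multiple Cache
Paging (MCP) problem to study this interaction. In each time-slot, $m$
requests are assigned to $m$ caches of size $k$, one per cache, and a
cache that lacks its assigned content pays one fault to fetch it.

The main theorem of that paper \cite[Theorem~2]{VM} asserts that every
online algorithm has an unbounded competitive ratio once $m>1$. Its
proof takes $m=2$ and $k=4$, and restricts attention to algorithms that
obey two rules.
\begin{enumerate}
\item Each batch is served by a matching with the fewest faults in the
current slot. We call such algorithms \emph{greedy}.
\item A cache always ejects its oldest content.
\end{enumerate}
It then fixes a tie-breaking convention and traces the two caches
through a table of eighteen requests. Algorithms that break a rule are
said to be defeated by a further construction, which is not given.

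No such construction exists, and so the theorem cannot be proved in the
generality in which it is stated. We show this, and we replace the
remaining argument by a shorter one that proves more.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Greedy matching:} If $(m-1)(k-1)\ge2$ and $k+2$ contents
are initially uncached, every greedy algorithm has an infinite
competitive ratio (Theorem~\ref{thm:greedy}). The proof uses one fixed
periodic input and one invariant. It needs no ejection rule,
tie-breaking convention or table, and it applies to randomized
algorithms. The condition on $m$ and $k$ is exact
(Corollary~\ref{cor:exact}).

\item \textbf{Unrestricted matching, upper bound:} For all $m$ and $k$
and every catalog, a deterministic online policy has ratio at most
$mk^{m+1}$ (Theorem~\ref{thm:upper}). This refutes
\cite[Theorem~2]{VM}. For $m=2$ and $k=4$ the bound is $128$.

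\item \textbf{Unrestricted matching, lower bound:} If $m\ge2$, $k\ge3$
and there are at least $m+k$ contents, every deterministic online
algorithm has ratio at least $\frac12\binom{m}{\lfloor m/2\rfloor}$
(Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}

\subsubsection{Paging Problem}
With one cache the best deterministic ratio is $k$ \cite{ST}. We use the
classical observation that a cache of size $k$ must fault when it is
asked for $k+1$ different contents. Holding all but one request of a
batch fixed, so as to expose a single cache problem, is a device also
used by Qin and Etesami for file-bundle caching
\cite[Theorem~3.1]{QE}. The idea of freezing one cache while another
keeps faulting comes from \cite{VM}. Our contribution in
Theorem~\ref{thm:greedy} is an input on which the freezing is immediate.
We know of no other proof, and no earlier correction, of
\cite[Theorem~2]{VM}.

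\subsubsection{Server Problems and Heterogeneous Caches}
Theorems~\ref{thm:upper} and~\ref{thm:lower} adapt known methods to MCP.
Our policy is the phase scheme that Bansal et al.\
\cite[Algorithm~1]{BEKN} analyze for the generalized $k$-server problem.
We bound a phase by counting distinct requests, as Chrobak et al.\ do
for paging with heterogeneous slots \cite[Theorem~3.1]{CHL}. Postponing
each fetch until it is needed is the usual passage to a lazy algorithm
\cite{MMS}. Theorem~\ref{thm:lower} averages over offline strategies as
in \cite{MMS,KT}. It is closest to \cite[Theorem~3.2(i)]{CHL}, which
uses two pages and requests that name half of the slots. An MCP request
cannot name a cache, so we label the caches with additional contents.
None of these results is assumed below.

\subsection{Modeling Details}
We use the model of \cite[Section~II]{VM}. Any one-to-one matching is
permitted, a batch may contain the same content several times, and a
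cache fetches only the content assigned to it. Inputs are adversarial.
The stochastic results of \cite{VM} are not considered here.

\section{System Model}

The catalog has $n$ contents. A \emph{configuration} is a tuple
$K=(K_1,\dots,K_m)$ of sets of at most $k$ contents each. A \emph{batch}
is a multiset of $m$ requests for contents. We say that $K$
\emph{serves} a batch if its requests can be ordered as $r_1,\dots,r_m$
with $r_j\in K_j$ for all $j$. In particular,
\begin{equation}\label{eq:count}
\text{a configuration serves at most $k^m$ distinct batches.}
\end{equation}

Let $\sfc_j$ be the set currently stored in cache $j$. In slot $t$ a
batch $\br(t)$ arrives, and the algorithm sends one of its requests to
each cache. If the content sent to cache $j$ is not in $\sfc_j$, a
\emph{fault} occurs: the content is added to $\sfc_j$, and another is
ejected if the cache was full. Thus the configuration at the end of
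slot $t$ serves $\br(t)$, and it changes only through faults.

Let $\F_\ALG(R)$ be the number of faults of an algorithm on a finite
sequence $R$ of batches, in expectation if the algorithm is randomized.
Let $\F_\OPT(R)$ be the least number possible from the same initial
configuration. The \emph{competitive ratio} $\rho_\ALG$ is the least
$\rho$ such that
\[
\F_\ALG(R)\le\rho\,\F_\OPT(R)\quad\text{for all }R,
\]
and is infinite if there is no such $\rho$. Our lower bounds remain
valid if an additive constant is allowed.

\section{Preliminaries}

The caches cannot jump to a desired configuration $K$, but they can
approach it on demand. Call a request \emph{stray} if it is sent to a
cache $j$ and its content is not in $K_j$. To \emph{follow} $K$ means to
match each batch with as few stray requests as possible, and to eject
from cache $j$ a content outside $K_j$ whenever an ejection is needed
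and such a content is present. A batch served by $K$ produces no stray
request.

\begin{lemma}\label{lem:follow}
From any configuration, following $K$ over a period with $e$ stray
requests costs at most $mk+2e$ faults.
\end{lemma}

\begin{IEEEproof}
Let $D=\sum_j|K_j\setminus\sfc_j|$, so that $0\le D\le mk$. A full cache
$j$ that lacks a member of $K_j$ holds a content outside $K_j$. Hence a
fault on a request that is not stray lowers $D$ by one. There are at
most $e$ other faults, and each raises $D$ by at most one. So there are
at most $mk+e$ faults of the first kind.
\end{IEEEproof}

\section{Lower Bound for Greedy Matching}

The following is the corrected form of \cite[Theorem~2]{VM}.

\begin{theorem}\label{thm:greedy}
Suppose that $(m-1)(k-1)\ge2$ and that at least $k+2$ contents are
initially in no cache. Then every greedy algorithm, deterministic or
randomized, has an infinite competitive ratio.
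\end{theorem}

\begin{IEEEproof}
Take uncached contents $x,y_0,\dots,y_k$. Let $R$ consist of $N$
repetitions of the round
\[
(x,\dots,x,y_0),\ (x,\dots,x,y_1),\ \dots,\ (x,\dots,x,y_k).
\]
Let $j$ be the cache to which the algorithm sends $y_0$ in the first
slot. After that slot,
\begin{equation}\label{eq:inv}
\begin{gathered}
\text{cache $j$ lacks $x$, and}\\
\text{every other cache holds $x$ and no $y_i$.}
\end{gathered}
\end{equation}
Given \eqref{eq:inv}, the next batch costs at most one fault if its
$y_i$ is sent to cache $j$. It costs two if $y_i$ is sent elsewhere: one
for $y_i$, and one for the copy of $x$ sent to cache $j$. A greedy
algorithm therefore sends $y_i$ to cache $j$, which preserves
\eqref{eq:inv}. So cache $j$ receives $k+1$ different contents in every
round, and $\F_\ALG(R)\ge N$.

Offline, put $x$ in each of $K_1,\dots,K_m$, and distribute
$y_0,\dots,y_k$ over the remaining $m(k-1)$ places. They fit, since the
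hypothesis says that $m(k-1)\ge k+1$. This configuration serves every
batch of $R$, so $\F_\OPT(R)\le mk$ by Lemma~\ref{lem:follow}. Now let
$N\to\infty$.
\end{IEEEproof}

{\it Discussion:} A greedy algorithm never pays the one extra fault that
would put $x$ in all the caches, and so it can never use the spare room
in $m-1$ of them. The uncached contents are needed only to establish
\eqref{eq:inv}. In the ten-content example of \cite{VM}, the caches
start as $\{x_1,a_2,a_3,a_4\}$ and $\{x_2,b_2,b_3,b_4\}$. There
\eqref{eq:inv} holds from the outset with $j=2$, $x=x_1$ and
$(y_0,\dots,y_4)=(x_2,b_1,b_2,b_3,b_4)$, so the proof also covers that
instance without enlarging its catalog.

\section{Unrestricted Matching}

\subsection{A Policy with Bounded Ratio}

The Follow a Target (FT) policy, defined in Figure~\ref{fig:FT}, follows
a target configuration $K$ until it meets a batch that $K$ does not
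serve. It remembers such batches in a set $B$ for as long as one
configuration can serve them all. Both $K$ and $B$ are bookkeeping, and
changing them fetches nothing.

\begin{figure}[h]
\hrule\vspace{0.08in}
\begin{algorithmic}[1]
\STATE Let $K$ be the initial configuration and $B=\emptyset$.
\FOR{each arriving batch $\br$}
\IF{$K$ does not serve $\br$}
\STATE Add $\br$ to $B$.
\STATE If no configuration serves all of $B$, \emph{reset} $B$ to
$\{\br\}$.
\STATE \emph{Update} $K$ to a configuration that serves all of $B$,
chosen by any fixed rule.
\ENDIF
\STATE Process $\br$ by following $K$.
\ENDFOR
\end{algorithmic}
\vspace{0.08in}\hrule
\caption{FOLLOW A TARGET (FT). The matching is chosen from the target,
even when another matching would cause fewer faults in the current slot.}
\label{fig:FT}
\end{figure}

\begin{remark}
FT is deterministic and online. Lines 5 and 6 are finite searches, since
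only contents that occur in $B$ need to be considered. We make no claim
that they are efficient.
\end{remark}

\begin{theorem}\label{thm:upper}
For all $m,k\ge1$, every catalog and every initial configuration, the
competitive ratio of FT is at most $mk^{m+1}$.
\end{theorem}

Thus the first rule cannot be assumed without loss of generality. Under
the hypotheses of Theorem~\ref{thm:greedy}, algorithms with a finite
ratio exist, and all of them break that rule. The policy also settles
the sizes that Theorem~\ref{thm:greedy} leaves out.

\begin{corollary}\label{cor:exact}
Suppose that at least $k+2$ contents are initially in no cache. A greedy
online algorithm with a finite competitive ratio exists if and only if
$m=1$, $k=1$ or $m=k=2$.
\end{corollary}

\subsection{Growth with the Number of Caches}

For deterministic algorithms and $k\ge3$, an exponential dependence on
$m$ cannot be avoided.

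\begin{theorem}\label{thm:lower}
If $m\ge2$, $k\ge3$ and $n\ge m+k$, then from any initial configuration
every deterministic online algorithm has
\[
\rho_\ALG\ge\frac12\binom{m}{\lfloor m/2\rfloor}
\ge\frac{2^{m-1}}{m+1}.
\]
\end{theorem}

For fixed $k\ge3$ and $n\ge m+k$, the best deterministic ratio is
therefore $2^{\Theta(m)}$. A single cache of size $mk$ has ratio $mk$.
So the conclusion of \cite{VM} that the two problems behave very
differently survives the correction.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{IEEEproof}
FT makes no fault before its first update, so assume that an update
occurs. Let $t_1$ be the slot of the first update, and let
$t_2<\dots<t_p$ be the slots of the resets. Phase $i$ runs from slot
$t_i$ to slot $t_{i+1}-1$, or to the end of the input if $i=p$.

After every update, $K$ serves all of $B$. Hence each later update in
the same phase adds a batch that is not yet in $B$. By
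\eqref{eq:count}, a phase has at most $k^m$ updates. A target is
followed only on batches that it serves, so by Lemma~\ref{lem:follow}
it accounts for at most $mk$ faults. Therefore
\[
\F_{\mathrm{FT}}(R)\le p\cdot k^m\cdot mk.
\]

The initial configuration does not serve $\br(t_1)$, so OPT faults in
one of the slots $1,\dots,t_1$. For each $i<p$ it also faults in one of
the slots $t_i+1,\dots,t_{i+1}$. Otherwise its configuration at the end
of slot $t_i$ would serve all of $\br(t_i),\dots,\br(t_{i+1})$, and
there would be no reset in slot $t_{i+1}$. These $p$ ranges are
disjoint, so $\F_\OPT(R)\ge p$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:exact}}

\begin{IEEEproof}
Theorem~\ref{thm:greedy} excludes all sizes other than those listed. If
$m=1$, FT is greedy. If $k=1$, the caches of any algorithm together hold
exactly the last batch. The least cost of a slot is then independent of
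earlier decisions, and every greedy algorithm is optimal.

For $m=k=2$ we change line 8 of FT. Let $D\le4$ be as in the proof of
Lemma~\ref{lem:follow}, and write the batch as $(u,v)$ with $u\in K_1$
and $v\in K_2$. If sending $u$ to cache 1 and $v$ to cache 2 is greedy,
do so, ejecting as before. Failing that, use the other matching if it
has no fault. In the remaining case the first matching has two faults
and the second has one, so $D\ge2$.
\begin{itemize}
\item If $D\ge3$, interchange $K_1$ and $K_2$. One request is a hit
under the second matching, so the new $D$ is at most $3$. Use that
matching, which now has no stray request, ejecting as before.
\item If $D=2$, use the second matching. The faulting cache $j$ lacks a
member of $K_j$, so it can avoid ejecting one, and $D$ does not rise.
This case can arise only for the batch formed by the two missing target
contents. The caches now serve that batch, and they do not change again
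until $D$ falls. So this case occurs at most once between updates.
\end{itemize}
The modified policy is greedy. Between updates $D$ never rises, and all
faults but at most one lower it, so each target accounts for at most
five faults. Interchanging $K_1$ and $K_2$ does not alter which batches
$K$ serves. The proof of Theorem~\ref{thm:upper} now gives a ratio of at
most $5\cdot2^2=20$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{IEEEproof}
Put $d=\lfloor m/2\rfloor$ and $M=\binom md$. Take distinct contents
$x_1,\dots,x_{k-2}$, $z_1,\dots,z_m$, $a$ and $b$. For each $d$-element
set $P\subseteq\{1,\dots,m\}$, define the configuration $K^P$ by
\[
K^P_j=
\begin{cases}
\{x_1,\dots,x_{k-2},z_j,a\}, & j\in P,\\
\{x_1,\dots,x_{k-2},z_j,b\}, & j\notin P.
\end{cases}
\]

The adversary uses two kinds of batches. The $k$ \emph{basic} batches
are $(x_i,\dots,x_i)$ for $1\le i\le k-2$, the batch $(z_1,\dots,z_m)$,
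and the batch with $d$ copies of $a$ and $m-d$ copies of $b$. Every
$K^P$ serves them. Conversely, let a configuration serve them all. The
$k$ matchings assign $k$ different contents to each cache, and these
fill it. Up to the order of the caches, the configuration is therefore
some $K^P$.

For each $d$-element set $S\subseteq\{1,\dots,m\}$, the \emph{test}
batch $\br_S$ consists of the $z_j$ with $j\in S$, one copy of $a$, and
$m-d-1$ copies of $x_1$. In $K^P$ the $z_j$ must go to the caches in
$S$, so $a$ needs a cache in $P\setminus S$, while $x_1$ can go
anywhere. Hence $K^P$ serves $\br_S$ exactly when $P\ne S$. When $P=S$,
a single stray request, the one for $a$, suffices.

It follows that every configuration fails to serve some basic or test
batch. In each of $T$ slots, request such a batch for the current
configuration of the algorithm. Then $\F_\ALG(R)\ge T$. One of the $M$
test batches, say $\br_P$, is requested at most $T/M$ times. Following
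$K^P$ gives $\F_\OPT(R)\le mk+2T/M$ by Lemma~\ref{lem:follow}. Letting
$T\to\infty$ yields $\rho_\ALG\ge M/2$. Finally, $M$ is the largest of
$m+1$ binomial coefficients with sum $2^m$, so $M\ge2^m/(m+1)$.
\end{IEEEproof}

\section{Conclusions}

The unbounded ratio found in \cite{VM} is caused by greedy matching.
When $(m-1)(k-1)\ge2$, one periodic input on $k+2$ uncached contents
defeats every greedy algorithm, whatever it ejects. MCP itself has a
finite competitive ratio for every $m$ and $k$. For fixed $k\ge3$ and at
least $m+k$ contents, the best deterministic ratio is exponential in
$m$. Our bounds do not determine how it grows with $k$ for fixed
$m\ge2$.

\end{document}
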